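# A SHORT PROOF OF ROOT-$n$ CONSISTENCY IN SMOOTHED FUNCTIONAL INVERSE REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* The main theorem of Ferré and Yao (2005) asserts that a kernel estimate of the covariance operator of $E(X|Y)$, for $X$ in a Hilbert space, is root-$n$ consistent. We derive a linear expansion of this estimate from one pointwise inequality and one U-statistic. No uniform convergence rate is used, and two moments of $X$ suffice. The expansion also shows that the printed theorem needs a correction. For a kernel of order $k$ and a bandwidth $n^{-c_1}$ in the printed range, we prove the theorem when $c_1\ge 1/(2k)$ and give a counterexample whenever $c_1<1/(2k)$. A central limit theorem follows at once.

*Key words and phrases:* Dimension reduction, functional data analysis, inverse regression, kernel smoothing, U-statistic.

## 1. Introduction

Suppose that the fat content $Y$ of a meat sample is to be predicted from its absorbance spectrum $X$. The spectrum is a curve, and one would like to replace it by a few linear scores before fitting a regression. Ferré and Yao (2005) treat this problem with the functional form of the model of Li (1991),

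$$Y=g(\langle\theta_1,X\rangle,\ldots,\langle\theta_D,X\rangle,\varepsilon),\tag{1}$$

in which $\varepsilon$ is independent of $X$. Inverse regression obtains information on the $\theta_j$ from the covariance operator $\Gamma_e$ of $E(X|Y)$. Their main result, Theorem 3.1, states that a kernel estimate of $\Gamma_e$ has error $O_p(n^{-1/2})$. This result is our subject. The later passage from $\Gamma_e$ to the directions raises separate questions, for which see Cook, Forzani and Yao (2010).

The kernel estimate is due to Zhu and Fang (1996) in finite dimension. Nkou and Nkiet (2018) study its strong consistency. Loubes, Marteau and Solís (2013) bound the risk of a leave-one-out version, bias included, when the density of $Y$ is bounded below. These proofs, like that of Ferré and Yao, invoke uniform convergence rates for kernel smoothers and then treat many remainders separately. Loubes and Yao (2008) use U-statistics for a spatial version. They assume a moment condition and a derivative bound similar to those that we derive in Lemmas 5.1 and 5.2.

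We keep the classical plan of linearizing a ratio and then projecting a U-statistic (Hoeffding (1948), Powell, Stock and Stoker (1989), Härdle and Stoker (1989)). Two things make it short. First, the whole nonlinear remainder at a point, trimming included, is bounded by the squared smoothing errors *at that point* plus a deterministic term. A variance calculation therefore replaces the uniform rates, one of which Ferré and Yao need for a Hilbert-valued smoother and quote from Yao (2001). Second, numerator and denominator are linearized together, so only one double sum is left. The only probabilistic tools needed for the rate are orthogonality, dominated convergence and Markov's inequality.

The theorem cannot be proved exactly as printed, because its bandwidth condition allows a bias larger than $n^{-1/2}$. We prove our expansion on the whole printed range, and it yields the root-$n$ rate in every case in which that rate is true.

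Section 2 fixes notation and Section 3 states the results. Section 4 shows that the bandwidth correction is unavoidable. The proofs are in Section 5.

## 2. The Model

Let $H$ be a separable real Hilbert space, and let $V_i=(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)\in H\times\mathbb R$. We take $X$ centered and suppose that $Y$ has a density $f$. For $x,z\in H$, write

$$x\otimes z=\langle x,\cdot\rangle z,\qquad x\odot z=x\otimes z+z\otimes x .$$

Operators carry the Hilbert-Schmidt norm, so $\|x\otimes z\|_{hs}=\|x\|\,\|z\|$. Put

$$r(y)=E(X|Y=y),\qquad m=rf,\qquad \Gamma_e=E\big(r(Y)\otimes r(Y)\big).$$

Model (1) explains the interest of $\Gamma_e$, but it is not needed to estimate it.

## 3. Estimation of the Conditional Covariance Operator

Given a kernel $K$ and a bandwidth $h$, let $K_h(t)=h^{-1}K(t/h)$ and

$$\hat f(y)=\frac1n\sum_{j=1}^nK_h(Y_j-y),\qquad \hat m(y)=\frac1n\sum_{j=1}^nX_jK_h(Y_j-y).$$

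Given a trimming level $e=e_n$, let $f_e=\max(f,e)$, $\hat f_e=\max(\hat f,e)$ and $\hat r=\hat m/\hat f_e$. The estimate is

$$\widehat\Gamma_e=\frac1n\sum_{i=1}^n\hat r(Y_i)\otimes\hat r(Y_i)-\overline X\otimes\overline X .$$

Besides (1), the theorem of Ferré and Yao has the following hypotheses, whose labels we keep.

- (A-1) $E\|X\|^4<\infty$.
- (A-4) $f$ and $r$ are of class $C^k$.
- (A-5) $K$ is a compactly supported kernel of order $k$.
- (A-6) $|f^{(k)}|\le d_1$ and $\|r^{(k)}\|\le d_2$ on $\mathbb R$.
- (A-7) $h\simeq n^{-c_1}$ and $e_n\simeq n^{-c_2}$, with $c_1,c_2>0$ and $c_2/k+1/(4k)<c_1<1/4-c_2$.
- (A-8) $y\mapsto E(\|X\|^2|Y=y)$ is continuous.
- (A-9) $\sqrt n\,E\big(\|r(Y)\|^2I_{\{f(Y)<e_n\}}\big)\to0$.

Here $\simeq$ means that the ratio stays between two positive constants. As usual, a kernel of order $k$ is a real square-integrable function whose moments $\mu_j=\int u^jK(u)\,du$ satisfy $\mu_0=1$, $\mu_1=\cdots=\mu_{k-1}=0$ and $\mu_k\ne0$. The condition $\mu_k\neq0$ matters only in Section 4. The inequalities in (A-7) are used only through $c_2<1/4$ and

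$$\frac1{e^2}\Big(h^{2k}+\frac1{nh}\Big)=o(n^{-1/2}).\tag{2}$$

To describe the bias, set

$$b_f(y)=\int K(u)f(y+hu)\,du-f(y),\qquad b_m(y)=\int K(u)m(y+hu)\,du-m(y),$$

$$b=b_m-rb_f,\qquad w=r/f_e,\qquad B_n=E\big(b(Y)\odot w(Y)\big).$$

The fluctuations are described by the centered i.i.d. operators

$$\psi_i=r(Y_i)\otimes r(Y_i)-\Gamma_e+\zeta_i,\qquad \zeta_i=\big(X_i-r(Y_i)\big)\odot r(Y_i).$$

**Theorem 3.1.** *Assume $E\|X\|^2<\infty$,* (A-4) *to* (A-7)*, and* (A-9)*. Then $E\|\psi_1\|_{hs}^2<\infty$, $\|B_n\|_{hs}=O(h^k)$, and*

$$E\Big\|\widehat\Gamma_e-\Gamma_e-B_n-\frac1n\sum_{i=1}^n\psi_i\Big\|_{hs}=o(n^{-1/2}).\tag{3}$$

*Consequently,*

$$\|\widehat\Gamma_e-\Gamma_e\|_{hs}=O_p(n^{-1/2})$$

*if and only if $\sqrt n\,\|B_n\|_{hs}$ is bounded. In particular, this rate holds whenever $c_1\ge1/(2k)$.*

The proof is in Appendix 5.1. The next statement is deduced from it in Appendix 5.2.

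**Theorem 3.2.** *Under the same assumptions, $\sqrt n(\widehat\Gamma_e-\Gamma_e-B_n)$ converges in distribution, for the Hilbert-Schmidt norm, to a centered Gaussian operator with covariance*

$$\operatorname{Var}(\psi_1)=\operatorname{Var}\big(r(Y)\otimes r(Y)\big)+\operatorname{Var}(\zeta_1).$$

*The term $B_n$ can be omitted if $c_1>1/(2k)$.*

The form of $\psi_i$ is familiar in finite dimension; see Doksum and Samarov (1995) for the scalar case. The term $\operatorname{Var}(\zeta_1)$ is missing from Theorem 3.2 of Ferré and Yao (2005). It vanishes only if $X=r(Y)$ almost surely on $\{r(Y)\ne0\}$.

Both (2) and $c_2<1/4$ remain true if the upper bound in (A-7) is relaxed to $c_1<1/2-2c_2$, the bound appearing in Loubes and Yao (2008). Theorems 3.1 and 3.2 therefore hold on this larger range, which allows the root-$n$ rate with a second-order kernel.

## 4. The Bandwidth Condition

The threshold $1/(2k)$ cannot be lowered, whatever the kernel. This is proved in Appendix 5.3.

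**Theorem 4.1.** *Let $H\ne\{0\}$, and let* (A-5) *and* (A-7) *hold with $c_1<1/(2k)$. There is a law of $(X,Y)$ satisfying* (1)*,* (A-1)*,* (A-4)*,* (A-6)*,* (A-8) *and* (A-9) *for which $h^{-k}\|\widehat\Gamma_e-\Gamma_e\|_{hs}$ converges in probability to a positive constant. Hence $\sqrt n\,\|\widehat\Gamma_e-\Gamma_e\|_{hs}\to\infty$ in probability.*

For instance, $k=4$, $c_1=1/10$ and $c_2=1/100$ satisfy (A-7), and the error has exact order $n^{-2/5}$. These exponents also satisfy (A-7) with $k=3$, so the printed statement is not rescued by the convention that calls this kernel third order.

In the original proof, the bias is lost after equation (16), where dominated convergence is used to claim that a smoothing error is $o_p(n^{-1/2})$. The condition of Zhu and Fang for $k=4$, as reproduced by Nkou and Nkiet (2018, Assumption 7), is $1/8+c_2/4<c_1<1/4-c_2$. This is (A-7) with $1/(2k)$ in place of $1/(4k)$. Theorem 3.1 gives the root-$n$ rate on all of that range.

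## 5. Appendix: Technical Results

### 5.1. Proof of Theorem 3.1

The letter $C$ denotes constants that depend on neither $n$ nor $y$. We take $n$ so large that $e\le1$ and $nh\ge1$. Two lemmas record what the assumptions say about $f$ and $r$. Neither involves the sample.

**Lemma 5.1.** *Let $\tau(t)=E(\|r(Y)\|^2I_{\{f(Y)<t\}})$. Then $\tau(2e_n)=o(n^{-1/2})$ and*

$$A:=E\,\frac{\|r(Y)\|^2}{f(Y)^2}=\int_{\{f>0\}}\frac{\|r\|^2}{f}<\infty .$$

**Proof.** Choose $a>0$ with $e_n\ge an^{-c_2}$. For small $t>0$, the integer $\nu=\lfloor(a/t)^{1/c_2}\rfloor$ satisfies $e_\nu\ge t$. By (A-9),

$$\tau(t)\le\tau(e_\nu)=o(\nu^{-1/2})=o(t^{1/(2c_2)})\qquad(t\to0).$$

This gives the first claim. By Fubini's theorem, $A=\int_0^\infty2t^{-3}\tau(t)\,dt$. The integral is finite because $\tau$ is bounded and $1/(2c_2)>2$. ∎

**Lemma 5.2.** *The functions $f$ and $m^{(k)}$ are bounded on $\mathbb R$, and $r$ is bounded on $\{f>0\}$.*

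**Proof.** If $G$ is a real or $H$-valued $C^k$ function on $[0,1]$, and $J\subset[0,1]$ is an interval of length $\delta>0$, then

$$\|G\|_{C^k}:=\max_{0\le j\le k}\sup\|G^{(j)}\|\le C_{k,\delta}\Big(\int_J\|G\|+\sup\|G^{(k)}\|\Big).\tag{4}$$

To check this standard inequality, reduce to real $G$ by taking inner products with unit vectors, and translate $J$ to $[0,\delta]$. The function $G$ is within $\sup|G^{(k)}|$, in $C^k$ norm, of its Taylor polynomial of degree $k-1$ at $0$. On polynomials of degree less than $k$, the norms of $L^1[0,\delta]$ and $C^k[-1,1]$ are equivalent. This proves (4).

Fix $y$ with $f(y)>0$. We pass to the scale at which $f$ has unit size, a device familiar from Fefferman and Phong (1978). The quantity $\ell^{-k}\int_0^1f(y+\ell t)\,dt$ is continuous in $\ell$, tends to infinity as $\ell\downarrow0$, and is at most $1$ at $\ell=1$. Choose $\ell\in(0,1]$ at which it equals $1$, and set

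$$F(t)=\ell^{-k}f(y+\ell t),\qquad R(t)=r(y+\ell t),\qquad 0\le t\le1.$$

Since $\int_0^1F=1$ and $|F^{(k)}|\le d_1$, (4) gives $\|F\|_{C^k}\le M$, with $M\ge1$ independent of $y$. As $F\ge1$ somewhere, $F$ is positive on an interval $J\subset[0,1]$ of length $1/(2M)$. By the Cauchy-Schwarz inequality,

$$\Big(\int_J\|R\|\Big)^2\le\int_JF\int_J\frac{\|R\|^2}{F}\le\ell^{k-1}A\le A .$$

Since $\|R^{(k)}\|\le d_2$, (4) gives $\|R\|_{C^k}\le C$. Thus

$$f(y)=\ell^kF(0),\qquad r(y)=R(0),\qquad m^{(k)}(y)=(FR)^{(k)}(0)$$

are bounded on $\{f>0\}$. The bound on $m^{(k)}$ extends by continuity to the closure of this set, and $m$ vanishes on the open complement of the closure. ∎

In particular $r(Y)$ is bounded, so $E\|\psi_1\|_{hs}^2<\infty$. Taylor's formula and (A-5) give

$$|b_f|+\|b_m\|\le Ch^k\ \text{ on }\mathbb R,\qquad \|b\|\le Ch^k\ \text{ on }\{f>0\}.\tag{5}$$

Integrating first over $Y_1$, whose density is bounded, gives

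$$E\big[(1+\|X_2\|^2)\,K_h(Y_2-Y_1)^2\big]\le C/h.\tag{6}$$

**Step 1: a pointwise inequality.** Work at a point $y$ with $f(y)>0$, so that $\|r\|\le C$. Put

$$\Delta=\hat r-r,\qquad N=\hat m-r\hat f,\qquad T=\hat f_e-\hat f,\qquad S=\frac{|\hat f-f|+\|\hat m-m\|}{e},\qquad I=I_{\{f<2e\}}.$$

Since $\hat f_e\Delta=N-Tr$ and $r=f_ew$, we have the identity

$$\hat r\otimes\hat r-r\otimes r-N\odot w=\Delta\otimes\Delta+(f_e-\hat f_e)\,\Delta\odot w-T\,r\odot w .$$

Now $T=(e-\hat f)_+$ is at most $e(1+S)$ if $I=1$, and at most $e(S-1)_+$ if $I=0$. In both cases,

$$T\le e(I+S)\qquad\text{and}\qquad T\le2e(I+S^2).$$

Also $N=(\hat m-m)-r(\hat f-f)$ has norm at most $CeS$. The first bound on $T$ therefore gives $\|\Delta\|\le CS+\|r\|I$. Insert this in the identity, together with $|f_e-\hat f_e|\le eS$, $\|w\|\le\|r\|/e$ and the second bound on $T$. We obtain

$$\|\hat r\otimes\hat r-r\otimes r-N\odot w\|_{hs}\le C\big(S^2+\|r\|^2I\big).\tag{7}$$

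**Step 2: its expectation.** Write

$$\hat m(Y_1)-m(Y_1)=\frac1n\sum_{j=1}^n\big\{X_jK_h(Y_j-Y_1)-m(Y_1)\big\}.$$

The contribution of $j=1$ has mean square $O((nh)^{-2})$. Given $Y_1$, the other summands are independent with mean $b_m(Y_1)$. Hence (5) and (6) yield

$$E\|\hat m(Y_1)-m(Y_1)\|^2\le C\Big(h^{2k}+\frac1{nh}\Big).$$

Replacing $X_j$ by $1$ gives the same bound for $\hat f$. So $E\,S(Y_1)^2=o(n^{-1/2})$ by (2). The other term in (7), evaluated at $Y_1$, has mean $\tau(2e)=o(n^{-1/2})$. Finally, $E\|\overline X\otimes\overline X\|_{hs}=E\|X\|^2/n$. Averaging (7) over $Y_1,\ldots,Y_n$ thus gives

$$E\Big\|\widehat\Gamma_e-\frac1n\sum_ir(Y_i)\otimes r(Y_i)-\frac1{n^2}\sum_{i,j}\xi_{ij}\Big\|_{hs}=o(n^{-1/2}),\tag{8}$$

where

$$\xi_{ij}=K_h(Y_j-Y_i)\,\big(X_j-r(Y_i)\big)\odot w(Y_i).$$

**Step 3: the double sum.** For $i\ne j$, the two conditional means of $\xi_{ij}$ are

$$\alpha_i=E(\xi_{ij}|V_i)=b(Y_i)\odot w(Y_i),$$

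$$\beta_j=E(\xi_{ij}|V_j)=\int K(u)\,\big(X_j-r(Y_j-hu)\big)\odot(fw)(Y_j-hu)\,du .$$

Both have expectation $B_n$. By (5) and Lemma 5.1, $E\|\alpha_1\|_{hs}^2\le CAh^{2k}$. In particular $\|B_n\|_{hs}=O(h^k)$.

Since $fw=r\min(1,f/e)$, the integrand of $\beta_j$ vanishes where $f(Y_j-hu)=0$. By Lemma 5.2, its norm is therefore at most $C|K(u)|(1+\|X_j\|)$. It converges to $K(u)\zeta_j$, because $f$ and $r$ are continuous and $f(Y_j)>0$ almost surely. Dominated convergence gives $E\|\beta_1-\zeta_1\|_{hs}^2\to0$.

Let $U$ be the average of the $\xi_{ij}$ over $i\ne j$, and let $\gamma_{ij}=\xi_{ij}-\alpha_i-\beta_j+B_n$. Then

$$U-B_n-\frac1n\sum_i\zeta_i=\frac1n\sum_i(\alpha_i+\beta_i-\zeta_i-2B_n)+\frac1{n(n-1)}\sum_{i\ne j}\gamma_{ij}.\tag{9}$$

The first average on the right has i.i.d. centered terms that tend to zero in mean square. Its mean square is thus $o(1/n)$.

In the second average, $E(\gamma_{ij}|V_i)=E(\gamma_{ij}|V_j)=0$, so terms with different unordered pairs $\{i,j\}$ are orthogonal. By (6), $\|w(Y)\|\le C/e$ and (2), its mean square is at most

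$$\frac{C}{n^2}E\|\xi_{12}\|_{hs}^2\le\frac{C}{n^2he^2}=o(1/n).$$

It follows in particular that $E\|U\|_{hs}=O(1)$. Using (2) once more,

$$E\Big\|\frac1{n^2}\sum_{i,j}\xi_{ij}-U\Big\|_{hs}\le\frac{E\|\xi_{11}\|_{hs}+E\|U\|_{hs}}n\le\frac C{nhe}=o(n^{-1/2}).$$

Together with (8) and (9), this proves (3).

The average of the $\psi_i$ has mean square $E\|\psi_1\|_{hs}^2/n$. By (3) and Markov's inequality, $\widehat\Gamma_e-\Gamma_e=B_n+O_p(n^{-1/2})$. Since $B_n$ is deterministic and of order $O(n^{-kc_1})$, the remaining assertions follow. ∎

### 5.2. Proof of Theorem 3.2

In a separable Hilbert space, $n^{-1/2}$ times a sum of $n$ centered i.i.d. variables with finite second moment converges in distribution to the centered Gaussian variable with the same covariance (Bosq (2000, Chapter 2)). Apply this to the $\psi_i$, and use (3) and Slutsky's lemma. The covariance splits as stated because $E(\zeta_1|Y_1)=0$. If $c_1>1/(2k)$, then $\sqrt nB_n\to0$. ∎

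### 5.3. Proof of Theorem 4.1

Note that (A-7) forces $k\ge2$. Put $s=0$ if $k$ is even and $s=1/8$ if $k$ is odd. Let $f$ be a positive $C^\infty$ density with bounded derivatives such that $f(y)=1/4+sy$ on $[-1,1]$. Let $\rho\ne0$ be a real $C^\infty$ function, compactly supported in $(-1,1)$, with $\int\rho f=0$. Fix a unit vector $\theta\in H$. Let $W$ be a centered Gaussian variable in $H$, independent of $Y$, whose covariance is positive definite and has $\theta$ as an eigenvector. Set

$$X=\rho(Y)\theta+W .$$

Then $r=\rho\theta$ and $E(\|X\|^2|Y)=\rho(Y)^2+E\|W\|^2$, so (A-1), (A-4), (A-6) and (A-8) hold. The expectation in (A-9) is zero as soon as $e_n<1/8$.

The component of $X$ orthogonal to $\theta$ is independent of $(\langle\theta,X\rangle,Y)$. Hence the law of $(X,Y)$ has the form (1) with $D=1$: take $\varepsilon$ uniform on $(0,1)$, and let $g$ be the conditional quantile function of $Y$ given $\langle\theta,X\rangle$.

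For large $n$ we have $fw=r$, and $b_f=0$ on the support of $\rho$. Therefore $B_n=\int b_m\odot r$, and Taylor's formula gives

$$h^{-k}B_n\longrightarrow\frac{2\mu_k}{k!}\,Q\;\theta\otimes\theta,\qquad Q=\int\rho\,(\rho f)^{(k)}=(-1)^k\int f\rho\,\rho^{(k)} .$$

If $k=2q$, integration by parts gives $Q=\frac14(-1)^q\int(\rho^{(q)})^2$. If $k=2q+1$, Leibniz's rule gives

$$Q=\int f\rho\,\rho^{(k)}+ks\int\rho\,\rho^{(k-1)}=-Q+(-1)^qks\int(\rho^{(q)})^2 .$$

In both cases $Q\ne0$. Finally, $c_1<1/(2k)$ means that $n^{-1/2}=o(h^k)$. By Theorem 3.1, $h^{-k}(\widehat\Gamma_e-\Gamma_e)$ converges in probability to the same nonzero limit as $h^{-k}B_n$. ∎

## References

Bosq, D. (2000). *Linear Processes in Function Spaces.* Springer, New York.

Cook, R. D., Forzani, L. and Yao, A. F. (2010). Necessary and sufficient conditions for consistency of a method for smoothed functional inverse regression. *Statist. Sinica* **20**, 235-238.

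Doksum, K. and Samarov, A. (1995). Nonparametric estimation of global functionals and a measure of the explanatory power of covariates in regression. *Ann. Statist.* **23**, 1443-1473.

Fefferman, C. and Phong, D. H. (1978). On positivity of pseudo-differential operators. *Proc. Nat. Acad. Sci. U.S.A.* **75**, 4673-4674.

Ferré, L. and Yao, A. F. (2005). Smoothed functional inverse regression. *Statist. Sinica* **15**, 665-683.

Härdle, W. and Stoker, T. M. (1989). Investigating smooth multiple regression by the method of average derivatives. *J. Amer. Statist. Assoc.* **84**, 986-995.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**, 293-325.

Li, K. C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86**, 316-342.

Loubes, J.-M., Marteau, C. and Solís, M. (2013). Rates of convergence in conditional covariance matrix with nonparametric entries estimation. arXiv:1310.8244.

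Loubes, J.-M. and Yao, A. F. (2008). Kernel inverse regression for spatial random fields. arXiv:0812.3254.

Nkou, E. D. and Nkiet, G. M. (2018). Strong consistency of kernel estimator in a semiparametric regression model. arXiv:1811.02663.

Powell, J. L., Stock, J. H. and Stoker, T. M. (1989). Semiparametric estimation of index coefficients. *Econometrica* **57**, 1403-1430.

Yao, A. F. (2001). *Un Modèle Semi-Paramétrique pour Variables Fonctionnelles: la Régression Inverse Fonctionnelle.* Thesis, Université Toulouse III.

Zhu, L. X. and Fang, K. T. (1996). Asymptotics for kernel estimate of sliced inverse regression. *Ann. Statist.* **24**, 1053-1068.
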